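\documentclass[12pt,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\newcommand{\re}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}

\begin{document}
\title{A short proof for the game of information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In Brody's game of information, two opponents choose the signal-to-noise ratios of their messages to a Bayesian receiver. Brody reduces this contest to a game on the unit square, whose payoff is the expected combined information flow rate, and finds its equilibrium. It is shown here that three ways of writing a single quadratic establish this equilibrium, and lead to its uniqueness, for every noise correlation in $(-1,1)$ and every nondegenerate prior other than $1/2$. If the payoff is instead the probability of winning, the pure equilibria are unchanged. The mixed equilibrium then remains valid for short time horizons, but fails for long ones.
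\end{abstract}

\maketitle

%%%%%%%%%%%%

\section{Introduction}
\label{sec:1}

Imagine two candidates who must decide how much to tell the voters before an election. The one who leads in the polls would like the voters to learn as little as possible, and the one who trails would like them to learn a great deal. Silence, however, need not be the best policy for the leader. When the noises in the two campaigns are positively correlated, a message without content helps the voters to filter the noise out of the rival message. Brody \cite{Brody} has formulated this conflict as a ``game of information''. His main result, Proposition~1 of \cite{Brody}, gives an equilibrium in terms of the noise correlation $\rho$. It is pure up to $\rho=1/\sqrt{2}$, and beyond that value the trailing player randomises.

The purpose of this paper is to give a simpler proof of that result. The argument in \cite{Brody} first replaces the winning probability by the combined information flow rate. It then computes second derivatives to obtain convexity, examines the boundary strategies in three regimes, and solves an indifference equation and a stationarity equation for the mixed strategy. I keep the first step, and replace the others by three identities for one quadratic polynomial. All the best replies to the proposed strategies can be read off from these identities, so uniqueness among all mixed strategies takes only a few more lines.

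The model, the reduction, and the strategies are those of \cite{Brody}, which builds on \cite{Brody1,BY}. The shape of the answer, with a pure strategy for the minimiser and at most two points for the maximiser, is familiar from the theory of convex games of Bohnenblust, Karlin and Shapley \cite{BKS,Karlin}. So is the idea of certifying a mixture by means of a supporting line. I use no theorem from that theory, because completing a square produces the line directly.

One point of interpretation matters. In \cite{Brody} a random strategy is assessed by the expected flow rate; see equation (13) there. In this sense I prove the result over its entire parameter range. One may instead assess a random strategy by the overall probability of winning. The pure cases are proved here in that sense too, but the mixed case is then false in general.

The paper is arranged as follows. In Section~\ref{sec:2}, I set up the game and derive the reduction. Section~\ref{sec:3} contains the proof. In Section~\ref{sec:4}, which is not needed for that proof, I compare the two ways of assessing the mixed strategy. Section~\ref{sec:5} records the problem that this comparison leaves open.

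\section{Combined information and the formulation of the game}
\label{sec:2}

Let $X\in\{0,1\}$ be a random variable with ${\mathbb P}(X=0)=p$, where $0<p<1$ and $p\neq1/2$. Players A and B simultaneously choose flow rates $a,b\in[0,1]$, denoted by $\sigma_A$ and $\sigma_B$ in \cite{Brody}. A receiver, who knows the chosen rates, observes
\begin{eqnarray}
\xi_t^A=aXt+\epsilon_t^A \quad {\rm and} \quad \xi_t^B=bXt+\epsilon_t^B
\label{eq:1}
\end{eqnarray}
up to a time $T>0$. The noises are standard Brownian motions, independent of $X$, with correlation $\rho\in(-1,1)$. Write $\pi_T$ for the posterior probability that $X=0$. Player A wins if $\pi_T>1/2$, and player B wins otherwise.

As in \cite{BY}, we remove the correlation by passing to $\eta_t=\big(\xi_t^A,(\xi_t^B-\rho\xi_t^A)/\sqrt{1-\rho^2}\big)$. Given $X$, this is a standard planar Brownian motion with drift $Xm$, where $m=\big(a,(b-\rho a)/\sqrt{1-\rho^2}\big)$. The combined flow rate is
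\begin{eqnarray}
\sigma=|m|=\frac{D(a,b)}{\sqrt{1-\rho^2}}\, , \quad {\rm where} \quad
D(a,b)=\sqrt{a^2-2\rho ab+b^2}\, .
\label{eq:2}
\end{eqnarray}
Put $s=\sigma\sqrt{T}$ and $\Lambda=\log[p/(1-p)]$. The Cameron--Martin formula \cite{KS} states that the law on $[0,T]$ of a standard Brownian motion with constant drift $m$ has density $\exp(m\cdot\eta_T-\frac{1}{2}|m|^2T)$ relative to the driftless law. Here $m\cdot\eta_T=s^2X+sZ$, with $Z$ standard normal and independent of $X$. By the Bayes rule, the posterior log-odds of $X=0$ are therefore $\Lambda+(\frac{1}{2}-X)s^2-sZ$. For $s>0$ we recover the winning probability of \cite{Brody1,Brody}:
\begin{eqnarray}
W(s)={\mathbb P}(\pi_T>1/2)=p\,N(d^+)+(1-p)\,N(d^-)\, , \qquad
d^\pm=\frac{\Lambda}{s}\pm\frac{s}{2}\, ,
\label{eq:3}
\end{eqnarray}
where $N$ is the standard normal distribution function. At $s=0$ the initial leader wins with certainty, in agreement with the limit of (\ref{eq:3}).

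Since $(d^+)^2-(d^-)^2=2\Lambda$, the density $n=N'$ satisfies $p\,n(d^+)=(1-p)\,n(d^-)$. This relation is well known in option pricing, and a version of it appears in \cite{Brody}. Together with $d^++d^-=2\Lambda/s$ it gives
\begin{eqnarray}
W'(s)=-\frac{2\Lambda}{s^2}\,p\,n(d^+)\, .
\label{eq:4}
\end{eqnarray}
Thus the leader, who is A if $p>1/2$ and B if $p<1/2$, strictly prefers smaller values of $\sigma$, and the opponent strictly prefers larger ones.

A mixed strategy is a probability distribution on $[0,1]$. The players randomise independently of one another, of $X$, and of the noise. By the \textit{rate game} I mean the zero-sum game solved in \cite{Brody}, in which the leader minimises ${\mathbb E}[\sigma]$ and the opponent maximises it. In the \textit{probability game}, A maximises ${\mathbb E}[W(\sigma\sqrt{T})]$ and B minimises it. By (\ref{eq:4}), the best replies to a pure strategy are the same in both games.

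\section{Solution by three identities}
\label{sec:3}

We can now state the result of \cite{Brody}, with uniqueness made explicit.

\vspace{0.2cm}
\noindent
{\bf Proposition 1}. \textit{
Let $1/2<p<1$ and $-1<\rho<1$. Among all pairs of mixed strategies, the rate game has exactly one Nash equilibrium:
\begin{itemize}
\item[\rm(i)] If $-1<\rho<0$, then $a^*=0$ and $b^*=1$.
\item[\rm(ii)] If $0\leq\rho<1/\sqrt{2}$, then $a^*=\rho$ and $b^*=1$.
\item[\rm(iii)] If $1/\sqrt{2}\leq\rho<1$, then $a^*=1/(2\rho)$, and $b^*$ equals $1$ with probability $1/(2\rho^2)$ and $0$ otherwise.
\end{itemize}
In cases {\rm(i)} and {\rm(ii)} this is also the unique equilibrium of the probability game, for every $T>0$. For $0<p<1/2$ the same statements hold with the players interchanged.}
\vspace{0.2cm}

\noindent
{\it Proof}. As $D$ is symmetric, we may take $p>1/2$, so that A minimises and B maximises ${\mathbb E}[D]$. Put $k=2\rho^2-1$. Expanding the right sides below gives $a^2-2\rho a+1$ each time, so
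\begin{eqnarray}
D(a,1)^2 &=& D(a,b)^2+(1-b)(b+1-2\rho a) \label{eq:5} \\
&=& (a-\rho)^2+1-\rho^2 \label{eq:6} \\
&=& (\rho-ka)^2+(1-\rho^2)(1-2\rho a)^2\, . \label{eq:7}
\end{eqnarray}

In cases (i) and (ii) we have $2\rho a^*<1$. By (\ref{eq:5}), the only best reply to $a^*$ is $b=1$. By (\ref{eq:6}), the only best reply to $b=1$ is $a=\max(\rho,0)=a^*$.

In case (iii) we have $2\rho a^*=1$. By (\ref{eq:5}), the pure best replies to $a^*$ are exactly $b=0$ and $b=1$. The strategy $b^*$ plays these in the ratio $k:1$, and (\ref{eq:7}) gives
\begin{eqnarray}
k\,D(a,0)+D(a,1)\geq ka+(\rho-ka)=\rho\, .
\label{eq:8}
\end{eqnarray}
Equality requires $a=a^*$, and it holds there because $\rho-ka^*=1/(2\rho)>0$. So $a^*$ is the only best reply to $b^*$. Each of the three pairs is therefore an equilibrium.

For uniqueness we use the usual interchange argument for zero-sum games. Let $U$ be the expected payoff to B, and let $(\alpha,\beta)$ be any equilibrium. Then
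\begin{eqnarray}
U(a^*,b^*)\leq U(\alpha,b^*)\leq U(\alpha,\beta)\leq U(a^*,\beta)\leq U(a^*,b^*)\, ,
\label{eq:9}
\end{eqnarray}
so $\alpha$ is a best reply to $b^*$ and $\beta$ is a best reply to $a^*$. This settles (i) and (ii), in both games. In case (iii) it shows that $\alpha=a^*$, and that $\beta$ puts some weights $r$ and $1-r$ on $0$ and $1$. The interior point $a^*$ must then minimise $ra+(1-r)D(a,1)$. By (\ref{eq:7}), the line $\rho-ka$ is tangent to $D(a,1)$ at $a^*$. Hence $r=(1-r)k$, which says that $\beta=b^*$.
\hfill $\Box$

\vspace{0.2cm}
The identities have a geometric origin. If $\rho=\cos\theta$, then $D(a,b)=|b-a\re^{\ri\theta}|$. The players thus pick points on two unit segments that meet at an angle $\theta$, with A seeking and B hiding. (For hide-and-seek games in which both players choose from the same region, see Li and Zheng \cite{LZ}.) Equations (\ref{eq:6}) and (\ref{eq:7}) are the theorem of Pythagoras for the vector $1-a\re^{\ri\theta}$, after rotation through $-\theta$ and $\theta$ respectively, and $k=\cos2\theta$. Randomisation begins when $k$ turns positive, which accounts for the threshold $\rho=\cos(\pi/4)$.

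\section{Mixed strategies and the probability of winning}
\label{sec:4}

An increasing transformation of the payoff preserves pure equilibria, but it need not preserve mixed ones. The next result shows that case (iii) carries over to the probability game for some parameters, and that it cannot do so for all.

\vspace{0.2cm}
\noindent
{\bf Proposition 2}. \textit{
Fix $1/2<p<1$ and $1/\sqrt{2}\leq\rho<1$, and put $\tau=T/(1-\rho^2)$. {\rm(a)} If $\rho=1/\sqrt{2}$, or if $\tau^2+8\tau\leq4\Lambda^2$, then the pair in Proposition~{\rm1(iii)} is an equilibrium of the probability game. {\rm(b)} If $\rho>1/\sqrt{2}$, then for all sufficiently large $T$ it is not.}
\vspace{0.2cm}

\noindent
{\it Proof}. Since $a^*$ is pure, $b^*$ remains a best reply to it, and only deviations by A need to be considered. As $D(a^*,0)=D(a^*,1)=a^*$, the proposed pair gives A the winning probability $W(\sqrt{\tau}\,a^*)$.

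(a) If $\rho=1/\sqrt{2}$, then $b^*$ is also pure, so $a^*$ remains a best reply. Otherwise, (\ref{eq:4}) gives $W'<0$ and
\begin{eqnarray}
\frac{W''(s)}{W'(s)}=\frac{4\Lambda^2-8s^2-s^4}{4s^3}\, ,
\label{eq:10}
\end{eqnarray}
so the hypothesis makes $W$ concave and decreasing on $[0,\sqrt{\tau}]$. For $a\in[0,1]$ both $D(a,0)$ and $D(a,1)$ lie in $[0,1]$, because $a\leq2\rho$. Dividing (\ref{eq:8}) by $k+1=2\rho^2$ gives ${\mathbb E}[D(a,b^*)]\geq a^*$. Jensen's inequality now yields
\begin{eqnarray}
{\mathbb E}\left[W\big(\sqrt{\tau}\,D(a,b^*)\big)\right]\leq
W\big(\sqrt{\tau}\,{\mathbb E}[D(a,b^*)]\big)\leq W(\sqrt{\tau}\,a^*)\, .
\label{eq:11}
\end{eqnarray}

(b) Player B chooses $b=0$ with probability $r=1-1/(2\rho^2)>0$. By choosing $a=0$, player A wins with probability $r+(1-r)W(\sqrt{\tau})$. From (\ref{eq:3}) we have $W(s)\to p$ as $s\to\infty$. Thus, as $T\to\infty$, the payoff from $a=0$ tends to $r+(1-r)p>p$, while the payoff from $a^*$ tends to $p$.
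\hfill $\Box$

\vspace{0.2cm}
The failure already occurs at moderate parameter values. Take $p=3/5$, $\rho=4/5$ and $T=1$. Against $b^*$, the rate $a^*=5/8$ wins with probability $W(25/24)\approx0.670$, whereas $a=0$ wins with probability $\frac{7}{32}+\frac{25}{32}W(5/3)\approx0.708$.

\section{An open problem}
\label{sec:5}

The probability game has a continuous payoff on the unit square, and every such game has an equilibrium in mixed strategies \cite{Glicksberg}. I have not determined the equilibria when $\rho>1/\sqrt{2}$ and the pair in Proposition~1(iii) fails. By (\ref{eq:10}), the function $W$ changes curvature, so one should allow for the possibility that the leader also randomises. The extensions in \cite{Brody} to disinformation, to three players, and to time-dependent rates are not treated here.

To conclude, the equilibrium of the rate game rests on one factorisation and two completions of a square. The factorisation gives the best replies of the trailing player, and the two squares give those of the leader.

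\end{document}
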